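\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{All Agents but One Must Be Nearly Linear:\\ Sample-Efficient Fully Decentralized Agnostic Learning\\ at Fixed Horizon and Team Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooperating agents that learn in turns can reach a Nash equilibrium without communicating. We determine when they can also compete with the \emph{best} joint policy in their policy classes. We study episodic Dec-POMDPs with arbitrary bounded common returns and a fixed horizon, number of agents and number of actions, where local trajectories and policies are described by $b$ bits. Centralized training always succeeds with $O(b/\eps^2)$ episodes. We prove that fully decentralized learning succeeds with $\mathrm{poly}(b,1/\eps)$ episodes if and only if, at every accuracy, the policy classes of \emph{all agents but one} can be approximated by linear models of polynomial norm. For two agents, or for independent local dynamics, the cost is the product of all the squared norms except the largest, up to polynomial factors in $b$ and $1/\eps$, a polynomial change of accuracy, and an arbitrarily small loss in the exponent. Consequently, two agents whose policies are greedy for linear Q-functions of $d$ features can need $2^{\Omega(d)}$ episodes at accuracy $\Theta(1/d)$. With small ReLU networks this happens at constant accuracy. All bounds concern samples and place no limit on computation.
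\end{abstract}

\section{Introduction}

A team in cooperative multi-agent reinforcement learning (MARL) is usually trained in one of two ways. Under centralized training with decentralized execution (CTDE), a trainer pools the experience of all agents and hands each of them a local policy. Under \emph{fully decentralized learning} there is no trainer and there are no messages. An agent sees its own observations, its own actions, and the team's reward.

\citet{su2022} proposed MA2QL for the second setting: freeze all agents but one, let that agent learn, and rotate. Their theory gives a Nash equilibrium for Q-tables over a commonly observed state. Most of their experiments use neural networks, often with private observations, and they close by naming decentralized learning of the optimal joint policy as an open problem. For tables over a common state, methods that reach the optimum are known (Section~\ref{sec:related}). We study the problem in the regime of those experiments: \emph{with private observations and function approximation, which teams can be trained to optimality without communication?}

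We answer this question for polynomial sample complexity, with the horizon and the numbers of agents and actions fixed. The setting is agnostic: returns are arbitrary, and the benchmark is the best joint policy in given finite classes. To each agent we attach a \emph{linear dimension} $D_i(\eta)$, the squared norm that a linear model with the best possible features needs in order to approximate its policies within $\eta$. Our main result, Theorem~\ref{thm:main}, is that \textbf{\textit{a team can be trained with polynomially many episodes exactly when its second largest linear dimension is polynomial}}. Thus one agent may use an arbitrarily nonlinear class, but two may not.

The exemption of one agent comes from the principle behind MA2QL. While the others are frozen, one agent faces a stationary problem and can search its entire class. The frozen agents, however, must already be doing something to which it is worth responding. Our algorithm freezes them at random \emph{probes} built from linear features. A successful response makes the mean return depend measurably on each participant, and the return can then carry data.

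\begin{center}\footnotesize
\begin{minipage}[t]{0.44\textwidth}
\centerline{\textbf{Alternate learning}}
\begin{algorithmic}[1]
\Repeat
\State all but agent $i$ hold their current policies
\State agent $i$ learns a best response
\Until{no agent improves}
\end{algorithmic}
\end{minipage}\hfill
\begin{minipage}[t]{0.5\textwidth}
\centerline{\textbf{Probe and respond}}
\begin{algorithmic}[1]
\Repeat
\State all but agent $i$ hold random probes
\State agent $i$ learns a best response
\Until{the schedule ends}
\State exchange samples through the return
\end{algorithmic}
\end{minipage}
\end{center}

The converse must exclude every adaptive scheme, including those that signal through the return or use it to correlate their guesses. We do this with a hypercontractive supermartingale. For independent local dynamics we obtain two finer results. Theorem~\ref{thm:product} shows that the dimensions of all agents but one \emph{multiply}. Theorem~\ref{thm:pair} shows that the attainable accuracy is governed by the product of the two largest approximation errors. For policies that are greedy for linear Q-functions on the uniform $d$-dimensional cube, this gives $d^{\widetilde\Theta(1/\eps)}$ episodes for small $\eps$ and large $d$, whereas CTDE is polynomial in $d$ and $1/\eps$.

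\section{Background}

\subsection{Preliminaries}

\textbf{Dec-POMDP.} There are $n\ge2$ agents, a horizon $H$, a finite action set $A$ with $|A|\ge2$, and finite observation sets $Y_i$. The hidden state space is finite but otherwise arbitrary. An episode gives agent $i$ a trajectory $\tau_i=(y_1,a_1,\dots,y_H,a_H)$ and ends with a return $R\in[-1,1]$ seen by everyone. Intermediate rewards may be part of the observations. A policy maps local histories to distributions over $A$, and $J(\pi)$ is the expected return of a joint policy. Throughout, $\eps\in(0,1)$, and \emph{the constants $c,C>0$ and those in $O(\cdot)$ depend only on $n$, $H$ and $|A|$}.

\textbf{Policies as functions.} Let $X_i$ be the set of prefixes $\tau_{\le h}=(y_1,a_1,\dots,y_h,a_h)$, $1\le h\le H$. We represent a local policy $\pi$ by its likelihood ratio against uniform play,
\[
f_\pi(\tau_{\le h})=\prod_{l\le h}|A|\,\pi(a_l\mid\tau_{<l},y_l)\in[0,G],\qquad G=|A|^H .
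\]
If $\E_0$ denotes expectation when everyone plays uniformly, then $J(\pi)=\E_0[R\prod_if_{\pi_i}(\tau_i)]$.

A \emph{local law} is a distribution $\mu$ of one trajectory under which each action is uniform given everything before it. The law $\mu_i$ of $\tau_i$ under uniform play is an example. Conversely, the conditional laws of the observations under $\mu$ define a single-agent environment, in which a policy $\pi$ produces the trajectory law $f_\pi\mu$. For functions on $X_i$ put
\[
\ip uv_\mu=\E_{\tau\sim\mu}\frac1H\sum_{h=1}^Hu(\tau_{\le h})v(\tau_{\le h}),\qquad \|u\|_\mu=\ip{|u|}1_\mu .
\]
Thus $\|\cdot\|_\mu$ is an $L^1$ norm. Since $f_\pi(\tau_{\le h})$ is a martingale of mean one under $\mu$, we have $\|f_\pi\|_\mu=1$.

\textbf{Learning problems.} A problem specifies, for each agent, a nonempty finite policy class $\Pi_i$ and a nonempty convex set $\mathcal P_i$ of local laws. Its size is $b=\max_i\log_2(|X_i||\Pi_i|)$. A Dec-POMDP is \emph{admissible} if $\mu_i\in\mathcal P_i$ for all $i$. When each $\mathcal P_i$ contains all local laws, every Dec-POMDP is admissible. A singleton $\mathcal P_i$ models a known local law. A Dec-POMDP is \emph{decoupled} if $\tau_1,\dots,\tau_n$ are independent under uniform play. Its return may still depend on them arbitrarily.

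\textbf{Fully decentralized algorithms.} The agents know the problem, their indices and the episode number, so they can follow a common schedule, as in MA2QL. Each agent chooses its policy for an episode, and its final output $\hat\pi_i$, from its random seed, its own past trajectories and the past returns. Let $T(\eps)$ be the least number of episodes with which some such algorithm achieves
\[
J(\hat\pi)\ge\max_{\pi\in\Pi_1\times\dots\times\Pi_n}J(\pi)-\eps
\]
with probability at least $2/3$ in every admissible Dec-POMDP. We call such an output \emph{$\eps$-optimal}. Let $T^\times(\eps)\le T(\eps)$ be the same quantity for decoupled admissible Dec-POMDPs. Our lower bounds allow shared seeds and arbitrary output policies. Our algorithms use private seeds, and each agent outputs a member of $\Pi_i$ or the uniform policy.

\subsection{Centralized Training and Alternate Learning}

The two usual guarantees depend on the policy classes only through $b$. The following lemma is standard. It combines importance sampling \citep{kearns1999} with improvement by turns \citep{nair2003,song2022,su2022}.

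\begin{lemma}[baselines]\label{lem:base}
(i) From $O(b/\eps^2)$ episodes of uniform play, with probability $0.99$, the sample mean of $R\prod_{j\in V}f_{\pi_j}(\tau_j)$ is within $\eps/4$ of its expectation for all $V\subseteq[n]$ and all $\pi_j\in\Pi_j$. In particular, CTDE finds an $\eps$-optimal policy with this many episodes.

(ii) With $O((b+\log(1/\eps))/\eps^3)$ episodes and probability $2/3$, fully decentralized agents find a joint policy that no agent can improve by more than $\eps$ within its class.
\end{lemma}
\begin{proof}
Part (i) is Hoeffding's inequality and a union bound. For (ii), start anywhere in the classes. In its turn, an agent plays uniformly against the frozen others and estimates the values of all its policies within $\eps/8$. It switches to the best one if the estimated gain is at least $\eps/2$. Each switch raises $J$ by at least $\eps/4$, so there are at most $8/\eps$ switches. Between rounds the agents estimate $J$ within $\eps/20$ from the common returns, which tells them whether anyone switched. They stop after a round without a switch, when every true gain is below $3\eps/4$.
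\end{proof}

Optimality alone is therefore cheap, and so is decentralization alone. The rest of the paper measures the cost of having both.

\section{Method}

We first define the linear dimension. We then give an algorithm whose cost is controlled by it, and a lower bound in the same terms. Proofs are in Appendix~\ref{app}.

\subsection{Linear Dimension}

A \emph{$D$-linear model} of $\Pi_i$ is a family of functions $F=(F_\pi)_{\pi\in\Pi_i}$ on $X_i$ of the form
\[
F_\pi(x)=\theta_\pi\cdot\phi(x),\qquad\|\phi(x)\|_2\le1,\quad\|\theta_\pi\|_2^2\le D .
\]
The features $\phi$ are arbitrary, of any finite dimension, and shared by all $\pi$. The set $\mathcal L_D$ of these models is convex, by concatenating rescaled features. It is compact, since $|X_i|$ coordinates suffice. Define the \emph{width} and the \emph{linear dimension} of agent $i$ by
\begin{equation}\label{eq:width}
w_i(D)=\sup_{\mu\in\mathcal P_i}\ \min_{F\in\mathcal L_D}\ \max_{\pi\in\Pi_i}\|f_\pi-F_\pi\|_\mu,
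\qquad
D_i(\eta)=\min\{D\in\{1,2,\dots\}:w_i(D)\le\eta\}.
\end{equation}
These quantities involve one agent only. The zero model gives $w_i\le1$, and one-hot features give $D_i(\eta)\le G^2|X_i|\le G^22^b$. Note that it is the \emph{policies} that must be approximately linear. A greedy policy of a linear Q-function need not be.

The best features depend on the unknown local law, which has too many parameters to estimate. An agent can nevertheless find good features from its own trajectories.

\begin{lemma}[learning the features]\label{lem:features}
Let $D\ge1$ and $\gamma\in(0,1]$. There is a rule that maps $O(bD/\gamma^2)$ independent trajectories from $\mu$ to a model $\hat F\in\mathcal L_D$ such that, for all $\mu\in\mathcal P_i$ and $\pi\in\Pi_i$,
\[
\E\|f_\pi-\hat F_\pi\|_\mu\le w_i(D)+\gamma .
\]
\end{lemma}

\subsection{Probe and Respond}\label{sec:alg}

For $g:X_i\to\mathbb R$, let
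\[
g^\circ(\tau_{\le h})=g(\tau_{\le h})-\frac1{|A|}\sum_{a\in A}g(\tau_{<h},y_h,a),\qquad
\bar g(\tau)=\frac1{2H}\sum_{h=1}^Hg^\circ(\tau_{\le h}).
\]
If $\|g\|_\infty\le1$, an agent can \emph{play $g$}. It picks one step at random, takes action $a$ there with probability $(1+\frac12g^\circ(\tau_{<h},y_h,a))/|A|$, and acts uniformly at all other steps. Its likelihood ratio is then $1+\bar g$. For $U\subseteq[n]$ define the multilinear form
\[
\Phi_U(g_U)=\E_0\Big[R\prod_{j\in U}\bar g_j(\tau_j)\Big].
\]
For a policy, the sum defining $\bar f_\pi$ telescopes to give $f_\pi(\tau)=1+2H\bar f_\pi(\tau)$. Hence, if the agents in $V$ use $\pi_V$ and the others play uniformly,
\begin{equation}\label{eq:expand}
J(\pi_V,\mathrm{unif})=\sum_{U\subseteq V}(2H)^{|U|}\,\Phi_U\big((f_{\pi_j})_{j\in U}\big).
\end{equation}

The agents can measure $\Phi_U$ in two ways.
\begin{itemize}
\item A \emph{public block} for $U$ has one episode for each $s\in\{\pm1\}^U$, in a fixed order. Agent $j\in U$ plays $s_jg_j$ and the others play uniformly. The average of $R\prod_js_j$ over the block has mean $\Phi_U(g_U)$, and everyone can compute it.
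\item A \emph{learning block} for $i\in U$ is a public block for $U\setminus\{i\}$. For every $g$, the average of $R\,\bar g(\tau_i)\prod_js_j$ has mean $\Phi_U(g,g_{U\setminus\{i\}})$. Thus agent $i$ evaluates all its responses from the same episodes.
\end{itemize}
Both statistics lie in $[-1,1]$ when the functions do.

Suppose that each agent $j$ has a private distribution of \emph{probes} $g_j:X_j\to[-1,1]$. Given a budget $B\ge1$, let $L=\lceil\log_2(2B)\rceil$ and $\Lambda=C(b+\log(B/\eps))$. The algorithm has three phases.
\begin{enumerate}
\item \textbf{Search.} For each nonempty $U$, each $i\in U$ and each level $l\in[L]$, run $\lceil4BL\Lambda2^{-l}\rceil$ trials. In a trial, the members of $U$ draw fresh probes. Agent $i$ uses $\lceil128\Lambda2^l\rceil$ learning blocks to choose the response with the largest estimate among $\pm g_i$ and $\pm f_\pi/G$, $\pi\in\Pi_i$. The resulting functions are tested on equally many public blocks. The trial is \emph{accepted} if the public estimate is at least $\frac122^{-l/2}$.
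\item \textbf{Exchange.} Let $V$ be the union of the sets that have an accepted trial. Collect the uniform episodes of Lemma~\ref{lem:base}(i). Each $j\in V$ then sends its trajectories bit by bit. To send a bit, the first accepted trial involving $j$ is replayed for $\lceil CB\Lambda\rceil$ public blocks, with $j$ either keeping or negating its function. Everyone reads the sign of the estimate.
\item \textbf{Output.} The agents in $V$ maximize the sample mean of Lemma~\ref{lem:base}(i) over $\prod_{j\in V}\Pi_j$, with a common rule for ties, and output their own components. The others output the uniform policy.
\end{enumerate}

For the analysis, fix a best joint policy $\pi^*$ in the classes and write $f_j=f_{\pi_j^*}$. Call $U$ \emph{$B$-audible} if, over independent probes,
\[
\E\,\Phi_U(g_U)^2\ge1/B\qquad\text{or}\qquad\E\,\Phi_U(f_i/G,\,g_{U\setminus\{i\}})^2\ge1/B\ \text{ for some }i\in U .
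\]

\begin{lemma}[probe and respond]\label{lem:alg}
Let $\eps_0=\eps/(2(2H+1)^n)$. Suppose that every nonempty $U$ with $|\Phi_U(f_U)|\ge\eps_0$ is $B$-audible. Then the output is $\eps$-optimal with probability at least $0.9$. The algorithm always uses $O(B\Lambda^4/\eps^2)$ episodes.
\end{lemma}

Some agents may never become able to signal. The proof shows that the team then loses little by letting them play uniformly.

\subsection{Limits of Fully Decentralized Learning}

An \emph{$(\eta,\kappa)$-hard prior} for agent $i$ consists of a law $\mu\in\mathcal P_i$ and a finitely supported random function $u:X_i\to[-1,1]$ such that
\[
\max_{\pi\in\Pi_i}\ip u{f_\pi}_\mu\ge\eta\ \text{ always},\qquad
\E\ip u{f_\sigma}_\mu^2\le\kappa\ \text{ for every policy }\sigma,\text{ in }\Pi_i\text{ or not}.
\]
The class always contains a good match for $u$, but no policy chosen in advance is likely to match it.

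\begin{lemma}[hard priors]\label{lem:prior}
For every $\eta\in(0,1]$, agent $i$ has an $(\eta,\,2G^2/D_i(\eta))$-hard prior.
\end{lemma}

Given hard priors $(\mu_j,u_j)$ for the agents in a set $U$, draw the $u_j$ independently, once and for all. Run the single-agent environments $\mu_j$ independently, using any $\mu_j\in\mathcal P_j$ for $j\notin U$. Let the return be $R\in\{\pm1\}$ with
\begin{equation}\label{eq:hard}
\E[R\mid\tau_1,\dots,\tau_n]=\lambda\prod_{j\in U}z_j,\qquad z_j=\frac1H\sum_{h=1}^Hu_j(\tau_{j,\le h}).
\end{equation}
This is a decoupled admissible Dec-POMDP whose state is the joint history. Its value is $J(\pi)=\lambda\prod_{j\in U}\ip{u_j}{f_{\pi_j}}_{\mu_j}$.

\begin{lemma}[guesses cannot be coordinated]\label{lem:lower}
Let $|U|=m\ge2$ and $q\in(0,1)$. Suppose each $j\in U$ has an $(\eta_j,\kappa_j)$-hard prior with $\eta_j,\kappa_j>0$, and put $\kappa=\max_{i\in U}\prod_{j\in U\setminus\{i\}}\kappa_j$. If $\eps\le\frac q{4m}\prod_{j\in U}\eta_j$, then
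\[
T^\times(\eps)\ge\frac{\kappa^{-(1-q)}}{32m}-\eps^{-2}.
\]
This holds even if success is required only in the environments \eqref{eq:hard} with $\lambda=q/(2m)$.
\end{lemma}

In \eqref{eq:hard}, an agent receives a signal only to the extent that all its partners match their functions at once. If their guesses were independent, the mean squared signal would be at most $\kappa$. They are not independent, because every return constrains the product of the $z_j$, and over many episodes the joint data become highly informative. The lemma shows that this dependence can raise $\kappa$ only to the order of $\kappa^{1-q}$.

\subsection{The Characterization}

Let $\Delta(\eta)$ be the second largest of $D_1(\eta),\dots,D_n(\eta)$, counted with multiplicity. Write $K=(b+\log(1/\eps))^4/\eps^4$. The preceding lemmas give the following theorem, which assumes no independence between the agents' observations.

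\begin{theorem}[all agents but one]\label{thm:main}
Let $B_0=1$ and $B_k=B_{k-1}\,\Delta(c\eps/\sqrt{B_{k-1}})$. Every learning problem satisfies
\[
c\,\Delta(4\sqrt\eps)^{1/2}-\eps^{-2}\ \le\ T^\times(\eps)\ \le\ T(\eps)\ \le\ CKB_{n-1}.
\]
Consequently, for any family of problems with $n$, $H$ and $|A|$ fixed, $T(\eps)$ is bounded by a polynomial in $b$ and $1/\eps$ if and only if $\Delta(\eta)$ is bounded by a polynomial in $b$ and $1/\eta$.
\end{theorem}

The two sides differ both in the power of the dimension and in the accuracy at which it is evaluated. For decoupled environments, either gap can essentially be closed. Define
\[
\Gamma(\eta)=\frac{\prod_iD_i(\eta)}{\max_iD_i(\eta)},\qquad
\Xi(\eps)=\min\{D\in\{1,2,\dots\}:w_i(D)\,w_j(D)\le\eps\text{ for all }i\ne j\}.
\]

\begin{theorem}[dimensions multiply]\label{thm:product}
For every problem and every $q\in(0,1)$,
\[
c\,\Gamma\big((4n\eps/q)^{1/n}\big)^{1-q}-\eps^{-2}\ \le\ T^\times(\eps)\ \le\ CK\,\Gamma(c\eps).
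\]
For $n=2$, the same bounds hold for $T(\eps)$.
\end{theorem}

\begin{theorem}[errors multiply]\label{thm:pair}
For every problem,
\[
c\,\Xi(16\eps)^{1/2}-\eps^{-2}\ \le\ T^\times(\eps)\ \le\ CK\,\Xi(c\eps)^n.
\]
\end{theorem}

\section{Related Work}\label{sec:related}

\textbf{Decentralized learning.} With a common state and tabular policies, equilibria can be learned by turns or in phases \citep{arslan2017,song2022,su2022}. The optimum can be learned as well, in deterministic environments \citep{lauer2000} and in stochastic ones \citep{yongacoglu2019,jiang2023}. \citet{jiang2024} survey this area. Regret bounds are known for cooperative bandits \citep{chang2021}, for hierarchical teams \citep{kao2022} and for linear quadratic teams \citep{kjellqvist2022}. Under partial observability, \citet{liu2023} and \citet{tang2023} learn team-optimal policies with information sharing, and \citet{jordan2026} learn Nash equilibria independently under decoupled dynamics. We know of no earlier characterization of the policy classes for which the optimum can be learned without communication. Signalling through rewards is familiar from multiplayer bandits \citep{boursier2019}, where collisions provide a channel from the start. Here the channel has to be found, and finding it is the obstacle.

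\textbf{Linear approximation and statistical queries.} Our dimension is an $L^1$ version of the approximate factorization norm \citep{linial2009}, close to the probabilistic margin complexity of \citet{kamath2020}. Hard priors are a form of statistical query dimension \citep{blum1994,feldman2012}. Duality between $L^1$ approximation and hardness of agnostic learning, which Lemma~\ref{lem:prior} adapts, appears in \citet{dachman2015}. \citet{steinhardt2016} relate statistical queries to learning with few bits communicated per example. Our agents keep all their raw data, and a single one of them faces no such barrier. The barrier appears only when two rich classes meet.

\textbf{Proof techniques.} Hypercontractivity is a standard tool for limiting agreement between parties with correlated data \citep{ahlswede1976,bogdanov2011}. We need a version for many parties, adaptive sampling and public feedback. Lemma~\ref{lem:features} uses the chain-rule argument of correlation rounding \citep{raghavendra2012}. Corollary~\ref{cor:linear} uses the correlation between majority and parity as in \citet{kalai2008}, and smoothing by noise as in \citet{feldman2017}.

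\section{Case Studies}

We apply the results to three questions.
\begin{description}
\item[1.] \emph{Do linear Q-functions make decentralized learning cheap?}
\item[2.] \emph{Does it help if neural networks can represent the true optimum?}
\item[3.] \emph{Which teams with a neural agent can be trained with few episodes?}
\end{description}
In the first two cases, $H=1$, $A=\{\pm1\}$, and each observation is known to be uniform on $\{\pm1\}^d$, with $d\ge2$. Write $\chi_S(y)=\prod_{l\in S}y_l$.

\subsection{Linear Q-Functions}

The greedy policies of affine Q-functions are the halfspaces $a=\operatorname{sign}(\theta\cdot y-\theta_0)$. There are $2^{O(d^2)}$ of them, so CTDE is polynomial by Lemma~\ref{lem:base}.

\begin{corollary}\label{cor:linear}
Let each $\Pi_i$ be the class of halfspaces. Then $T^\times(\eps)\le d^{\,O(\eps^{-1}\log(2/\eps))}$. For every odd $k\le d$ and $\eps\le1/(32k)$,
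\[
T^\times(\eps)\ge\frac1{64}\binom dk^{1/2}-\eps^{-2}.
\]
\end{corollary}

For small fixed $\eps$ and $d\to\infty$, the exponent of $d$ is therefore of order $1/\eps$, up to a factor $\log(1/\eps)$. Taking $k$ near $d/2$ gives $T^\times(1/(32d))\ge2^{\Omega(d)}$ for large $d$.

\subsection{Neural Q-Functions}

The parity $\chi_S$ is a piecewise linear function of $\sum_{l\in S}y_l$. It is thus the greedy policy of a ReLU network with one hidden layer of $O(d)$ units and weights of $O(\log d)$ bits. The class of these networks has $b=O(d^2\log d)$.

\begin{corollary}\label{cor:neural}
Suppose each $\Pi_i$ contains all parity policies. For $q\in(0,1)$ and $\eps\le q/(4n)$,
\[
\frac{2^{(1-q)(n-1)d}}{32n}-\eps^{-2}\ \le\ T^\times(\eps)\ \le\ T(\eps)\ \le\ CK\,2^{(n-1)d}.
\]
The lower bound holds even when the classes are promised to contain a joint policy that is optimal among all policies.
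\end{corollary}

\subsection{One Rich Agent}

Let the dynamics and the horizon be arbitrary again, with the horizon fixed. Suppose agent $n$ has any policy class of size at most $2^b$. Suppose each other agent has an exact $\mathrm{poly}(b)$-linear model, for example because it has only $\mathrm{poly}(b)$ local histories. Then $\Delta(\eta)\le\mathrm{poly}(b)$ for every $\eta$. By Theorem~\ref{thm:main}, this team learns an $\eps$-optimal policy with $\mathrm{poly}(b,1/\eps)$ episodes in every Dec-POMDP, however its observations are correlated.

\section{Conclusion and Discussion}

Learning by turns gives an approximate Nash equilibrium at polynomial cost for any finite policy classes. We have shown that, at fixed horizon, team size and number of actions, competing with the best joint policy has polynomial cost exactly when all classes but one are approximately linear. Beyond that boundary CTDE has a superpolynomial advantage, whatever decentralized algorithm is used.

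The results have limits. The algorithm uses unlimited computation and deliberate signalling, so it establishes what is possible and is not a practical replacement for MA2QL. The constants grow exponentially with $n$ and $H$, although exponential dependence on $H$ is unavoidable in agnostic learning even for one agent. The lower bounds are worst-case over returns, and structured returns may avoid them. Finally, Theorem~\ref{thm:product} is sharp in the power of the dimension and Theorem~\ref{thm:pair} in the accuracy. We have no bound that is sharp in both, and for three or more agents with coupled dynamics we have only Theorem~\ref{thm:main}.

\begin{thebibliography}{99}\small
\bibitem[Ahlswede and G\'acs(1976)]{ahlswede1976} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability}, 1976.
\bibitem[Arslan and Y\"uksel(2017)]{arslan2017} G. Arslan and S. Y\"uksel. Decentralized Q-learning for stochastic teams and games. \emph{IEEE Transactions on Automatic Control}, 2017.
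\bibitem[Blum et~al.(1994)]{blum1994} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem[Bogdanov and Mossel(2011)]{bogdanov2011} A. Bogdanov and E. Mossel. On extracting common random bits from correlated sources. \emph{IEEE Transactions on Information Theory}, 2011.
\bibitem[Boursier and Perchet(2019)]{boursier2019} E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. \emph{NeurIPS}, 2019.
\bibitem[Chang et~al.(2021)]{chang2021} W. Chang, M. Jafarnia-Jahromi and R. Jain. Online learning for cooperative multi-player multi-armed bandits. arXiv preprint, 2021.
\bibitem[Dachman-Soled et~al.(2015)]{dachman2015} D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. \emph{SODA}, 2015.
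\bibitem[Fan(1953)]{fan1953} K. Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 1953.
\bibitem[Feldman(2012)]{feldman2012} V. Feldman. A complete characterization of statistical query learning with applications to evolvability. \emph{Journal of Computer and System Sciences}, 2012.
\bibitem[Feldman et~al.(2017)]{feldman2017} V. Feldman, P. Kothari and J. Vondr\'ak. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. \emph{ALT}, 2017.
\bibitem[Jiang and Lu(2023)]{jiang2023} J. Jiang and Z. Lu. Best possible Q-learning. arXiv preprint, 2023.
\bibitem[Jiang et~al.(2024)]{jiang2024} J. Jiang, K. Su and Z. Lu. Fully decentralized cooperative multi-agent reinforcement learning: A survey. arXiv:2401.04934, 2024.
\bibitem[Jordan and Kamgarpour(2026)]{jordan2026} P. Jordan and M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377, 2026.
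\bibitem[Kalai et~al.(2008)]{kalai2008} A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. \emph{SIAM Journal on Computing}, 2008.
\bibitem[Kamath et~al.(2020)]{kamath2020} P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. \emph{COLT}, 2020.
\bibitem[Kao et~al.(2022)]{kao2022} H. Kao, C.-Y. Wei and V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. \emph{ALT}, 2022.
\bibitem[Kearns et~al.(1999)]{kearns1999} M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. \emph{NeurIPS}, 1999.
\bibitem[Kjellqvist and Gattami(2022)]{kjellqvist2022} O. Kjellqvist and A. Gattami. Learning team decisions. arXiv:2212.11567, 2022.
\bibitem[Lauer and Riedmiller(2000)]{lauer2000} M. Lauer and M. Riedmiller. An algorithm for distributed reinforcement learning in cooperative multi-agent systems. \emph{ICML}, 2000.
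\bibitem[Linial and Shraibman(2009)]{linial2009} N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. \emph{Random Structures \& Algorithms}, 2009.
\bibitem[Liu and Zhang(2023)]{liu2023} X. Liu and K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.
\bibitem[Nair et~al.(2003)]{nair2003} R. Nair, M. Tambe, M. Yokoo, D. Pynadath and S. Marsella. Taming decentralized POMDPs: Towards efficient policy computation for multiagent settings. \emph{IJCAI}, 2003.
\bibitem[O'Donnell(2014)]{odonnell2014} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Peres(2004)]{peres2004} Y. Peres. Noise stability of weighted majority. arXiv preprint, 2004.
\bibitem[Raghavendra and Tan(2012)]{raghavendra2012} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
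\bibitem[Song et~al.(2022)]{song2022} Z. Song, S. Mei and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? \emph{ICLR}, 2022.
\bibitem[Steinhardt et~al.(2016)]{steinhardt2016} J. Steinhardt, G. Valiant and S. Wager. Memory, communication, and statistical queries. \emph{COLT}, 2016.
\bibitem[Su et~al.(2022)]{su2022} K. Su, S. Zhou, J. Jiang, C. Gan, X. Wang and Z. Lu. MA2QL: A minimalist approach to fully decentralized multi-agent reinforcement learning. arXiv:2209.08244, 2022.
\bibitem[Tang et~al.(2023)]{tang2023} D. Tang, D. Ye, R. Jain, A. Nayyar and P. Nuzzo. Posterior sampling-based online learning for episodic POMDPs. arXiv:2310.10107, 2023.
\bibitem[Yongacoglu et~al.(2019)]{yongacoglu2019} B. Yongacoglu, G. Arslan and S. Y\"uksel. Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information. arXiv:1903.05812, 2019.
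\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We use the minimax theorem in the following form \citep{fan1953}. If $\mathcal C$ is a nonempty compact convex subset of a Euclidean space and $(\ell_s)$ is a nonempty family of continuous convex functions on it, then
\begin{equation}\label{eq:minimax}
\min_{x\in\mathcal C}\sup_s\ell_s(x)=\sup_\nu\min_{x\in\mathcal C}\E_{s\sim\nu}\ell_s(x),
\end{equation}
where $\nu$ ranges over finitely supported distributions.

\subsection{Proof for Lemma~\ref{lem:features}}

\begin{proof}
Let $N=\lceil(G+\sqrt D)^2b/\gamma^2\rceil$. The rules that map $N$ trajectories to $\mathcal L_D$ form a finite power of $\mathcal L_D$, which is compact and convex. For each $(\mu,\pi)$, the expected error is a continuous convex function of the rule. By \eqref{eq:minimax}, it suffices to find, for each finitely supported prior on $(\mu,\pi)$, a rule with average error at most $w_i(D)+\gamma$.

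Draw $(\mu,\pi)$ from the prior, and then draw $\tau^1,\dots,\tau^N$ independently from $\mu$. The chain rule for mutual information gives
\[
\sum_{t=1}^NI(\pi;\tau^t\mid\tau^{<t})\le\log|\Pi_i|\le b .
\]
Fix $t$ whose term is at most $b/N$. The conditional law $\bar\mu$ of $\tau^t$ given $\tau^{<t}$ is a finite mixture of members of $\mathcal P_i$, so $\bar\mu\in\mathcal P_i$. Let the rule output a model $\hat F$ attaining the minimum in \eqref{eq:width} for $\bar\mu$. This model depends only on $\tau^{<t}$. Put
\[
\ell(\pi,\tau)=\frac1H\sum_h|f_\pi-\hat F_\pi|(\tau_{\le h})\in[0,G+\sqrt D].
\]
Given $(\mu,\pi,\tau^{<t})$, the trajectory $\tau^t$ has law $\mu$. The average error of the rule is therefore $\E\,\ell(\pi,\tau^t)$. Given $\tau^{<t}$, replace the joint law of $(\pi,\tau^t)$ by the product of its marginals. The expectation then becomes an average of $\|f_\pi-\hat F_\pi\|_{\bar\mu}$ over $\pi$, which is at most $w_i(D)$. By Pinsker's and Jensen's inequalities, the replacement changes the overall expectation by at most $(G+\sqrt D)\sqrt{b/(2N)}\le\gamma$.
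\end{proof}

\subsection{Proof for Lemma~\ref{lem:alg}}

\begin{proof}
Write $\beta_l=2^{-l/2}$ and note that $2B\le2^L<4B$. Each level of the search costs $O(BL\Lambda^2)$ episodes, so the search costs $O(B\Lambda^4)$. The exchange sends $O(b^2/\eps^2)$ bits at $O(B\Lambda)$ episodes each. This proves the bound on episodes.

By Hoeffding's inequality, an estimate at level $l$ errs by more than $\beta_l/8$ with conditional probability at most $2e^{-\Lambda}$. There are $O(2^bBL\Lambda)$ estimates. If the constant in $\Lambda$ is large, all are accurate with probability $0.99$. Assume that they are.

Let $U$ be audible. For a suitable $i\in U$, the variable
\[
Z=\max\big\{|\Phi_U(g_U)|,\ |\Phi_U(f_i/G,g_{U\setminus\{i\}})|\big\}\in[0,1]
\]
has $\E Z^2\ge1/B$. Since
\[
Z^2\le\frac1{2B}+\sum_{l=1}^L2^{1-l}\mathbf 1\{Z\ge\beta_l\},
\]
some level $l$ has $\Pr(Z\ge\beta_l)\ge2^l/(4BL)$. Except with probability $e^{-\Lambda}$, one of the trials for $(U,i,l)$ has $Z\ge\beta_l$. The response chosen in that trial has true value at least $3\beta_l/4$, so the trial is accepted. Hence, outside a further event of probability $0.01$, every audible set is contained in $V$.

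Every accepted trial has true value at least $3\beta_l/8\ge3/(16\sqrt B)$. Negating one function negates this value. By Hoeffding's inequality, each bit is therefore misread with probability at most $2e^{-\Lambda}$, and all bits are read correctly with probability $0.99$.

A set $U\not\subseteq V$ is not audible, so $|\Phi_U(f_U)|<\eps_0$. By \eqref{eq:expand},
\[
J(\pi^*)-J(\pi_V^*,\mathrm{unif})\le\eps_0\sum_{U\subseteq[n]}(2H)^{|U|}=\eps/2 .
\]
On the event of Lemma~\ref{lem:base}(i), the output is within $\eps/2$ of $J(\pi_V^*,\mathrm{unif})$ or better. The total failure probability is at most $0.04$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:prior}}

\begin{proof}
If $D_i(\eta)=1$, take $u\equiv1$. Otherwise let $D=D_i(\eta)-1\ge D_i(\eta)/2$. Since $w_i(D)>\eta$, we can choose $\mu\in\mathcal P_i$ under which every $D$-linear model has error above $\eta$ on some policy. Let
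\[
\mathcal U=\Big\{u\in[-1,1]^{X_i}:\max_{\pi\in\Pi_i}\ip u{f_\pi}_\mu\ge\eta\Big\}.
\]
Let $\mathcal K$ be the compact convex set of positive semidefinite matrices indexed by $X_i$ with diagonal entries at most one. Each $k\in\mathcal K$ is the Gram matrix of features $\phi$ with $\|\phi(x)\|_2\le1$. The quantity $S(u,k)=\|\ip u\phi_\mu\|_2^2$, where the pairing is taken coordinatewise, depends on $\phi$ only through $k$ and is linear in $k$.

Fix $k$ and its features. By the choice of $\mu$, some $\pi\in\Pi_i$ satisfies
\[
\eta<\min_{\|\theta\|_2^2\le D}\|f_\pi-\theta\cdot\phi\|_\mu
=\max_{\|u\|_\infty\le1}\Big(\ip u{f_\pi}_\mu-\sqrt{D\,S(u,k)}\Big).
\]
The equality follows by writing the $L^1$ norm as a maximum over $u$ and exchanging the minimum and maximum. The maximizer lies in $\mathcal U$. Since $\ip u{f_\pi}_\mu\le1$, it also has $S(u,k)\le(1-\eta)^2/D$.

Thus $\max_k\inf_{u\in\mathcal U}S(u,k)<1/D$. Applying \eqref{eq:minimax} to the functions $-S(u,\cdot)$ gives a finitely supported distribution on $\mathcal U$ with $\E S(u,k)\le1/D$ for every $k\in\mathcal K$. For any policy $\sigma$, the one-dimensional feature $\phi=f_\sigma/G$ now gives $\E\ip u{f_\sigma}_\mu^2\le G^2/D\le2G^2/D_i(\eta)$.
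\end{proof}

\subsection{Proof for Lemma~\ref{lem:lower}}

Let $p=1/(1-q)$ and $\lambda=q/(2m)\le1/4$. Agent indices in this subsection range over $U$, since the other agents affect neither the returns nor the observations of $U$. We begin with an inequality for one episode.

\begin{lemma}[one episode]\label{lem:step}
Let $(z_j,h_j)$ be independent pairs of bounded random variables with $|z_j|\le1$ and $h_j\ge0$. Put $\rho_j=\E z_j$ and $v=\sum_i\prod_{j\ne i}\rho_j^2$. For $r\in\{\pm1\}$,
\[
\E\bigg[\frac{1+\lambda r\prod_jz_j}{1+\lambda r\prod_j\rho_j}\prod_jh_j\bigg]\le e^{\lambda v}\prod_j(\E h_j^p)^{1/p}.
\]
\end{lemma}
\begin{proof}
The claim is trivial if some $\E h_j=0$, so normalize $\E h_j=1$. Let $\rho_j'=\E[z_jh_j]\in[-1,1]$ and $\delta_j=\rho_j'-\rho_j$. On $[-1,1]^m$, the Hessian of the product function has zero diagonal and entries bounded by one in absolute value. Taylor's theorem gives
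\[
\Big|\prod_j\rho_j'-\prod_j\rho_j\Big|
\le\sum_i|\delta_i|\prod_{j\ne i}|\rho_j|+\sum_{i<j}|\delta_i\delta_j|
\le\frac v2+\frac m2\sum_j\delta_j^2 .
\]
By independence, the left side of the claim equals
\[
\frac{1+\lambda r\prod_j\rho_j'}{1+\lambda r\prod_j\rho_j}
\le1+2\lambda\Big|\prod_j\rho_j'-\prod_j\rho_j\Big|
\le\exp\Big(\lambda v+\frac q2\sum_j\delta_j^2\Big).
\]
Jensen's inequality under the density $h_j$, followed by Pinsker's inequality, gives
\[
\frac1p\log\E h_j^p\ge\frac{p-1}p\E[h_j\log h_j]\ge\frac q2(\E|h_j-1|)^2\ge\frac q2\delta_j^2 .
\]
Combining the last two displays proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Consider an algorithm with $T$ episodes and fix all its seeds, which are independent of the $u_j$. Let $\pi_{j,t}$ be agent $j$'s policy in episode $t$, and let $\pi_{j,T+1}$ be its output. Let $z_{j,t}$ be the value of $z_j$ in episode $t$. Define
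\[
\rho_{j,t}=\ip{u_j}{f_{\pi_{j,t}}}_{\mu_j}\in[-1,1],\qquad
\rho_t=\prod_j\rho_{j,t},\qquad
v_t=\sum_i\prod_{j\ne i}\rho_{j,t}^2\ge\rho_t^2,
\]
\[
V_t=\sum_{s\le t}v_s,\qquad M_t=\prod_{s\le t}(1+\lambda R_s\rho_s).
\]
Let $\mathcal F_t$ be generated by the $u_j$ and the first $t$ episodes. Given $\mathcal F_{t-1}$, the trajectories in episode $t$ are independent, and $z_{j,t}$ has mean $\rho_{j,t}$.

Let $\PP$ be the law of the process, including the draw of the $u_j$. Let $\QQ$ be its law when the returns are replaced by independent fair signs. On $\mathcal F_t$,
\[
\frac{d\PP}{d\QQ}=\prod_{s\le t}\Big(1+\lambda R_s\prod_jz_{j,s}\Big).
\]
Write $\QQ_r$ for $\QQ$ conditioned on the entire sequence of returns being $r$. Under $\QQ_r$, the agents' processes, each including its $u_j$, are mutually independent. Moreover, the policies of agent $j$ are independent of $u_j$. This is where decentralization is used.

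\emph{Step 1: a product inequality.} Fix $t\le T$. Let $h_j\ge0$ be a function of $u_j$, the first $t$ trajectories of agent $j$, and the first $t$ returns. We claim that
\begin{equation}\label{eq:product}
\E_\PP\Big[e^{-\lambda V_t}M_t^{-1}\prod_jh_j\Big]\le\max_r\prod_j\big(\E_{\QQ_r}h_j^p\big)^{1/p}.
\end{equation}
Fix $r$. Let $h_{j,s}^p$ be the $\QQ_r$-conditional expectation of $h_j^p$ given $u_j$ and the first $s$ trajectories of agent $j$. Apply Lemma~\ref{lem:step} to the pairs $(z_{j,s},h_{j,s})$, conditionally on $\mathcal F_{s-1}$. It shows that
\[
Z_s=\prod_{s'\le s}\bigg(e^{-\lambda v_{s'}}\frac{1+\lambda r_{s'}\prod_jz_{j,s'}}{1+\lambda r_{s'}\rho_{s'}}\bigg)\cdot\prod_jh_{j,s},\qquad0\le s\le t,
\]
is a $\QQ_r$-supermartingale. Independence of the $u_j$ and Jensen's inequality give
\[
\E_{\QQ_r}Z_t\le\E_{\QQ_r}Z_0\le\prod_j\big(\E_{\QQ_r}h_j^p\big)^{1/p}.
\]
Averaging over $r$ and changing measure proves \eqref{eq:product}.

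\emph{Step 2: the signal stays small.} Let $\mathcal G_t$ be the event that $V_s\le1$ and $M_s\le2$ for all $s\le t$. On this event, $e^{-\lambda V_t}M_t^{-1}\ge1/3$. Use \eqref{eq:product} with $h_i=1$ and $h_j=\rho_{j,t+1}^2$ for $j\ne i$. Under $\QQ_r$ the policy $\pi_{j,t+1}$ is independent of $u_j$, so $\E_{\QQ_r}h_j^p\le\E_{\QQ_r}h_j\le\kappa_j$. Summing over $i$ gives
\begin{equation}\label{eq:signal}
\E_\PP[\mathbf 1_{\mathcal G_t}v_{t+1}]\le3m\kappa^{1-q},\qquad0\le t\le T.
\end{equation}

\emph{Step 3: the event $\mathcal G_T$ is likely.} Let $t_\star$ be the first $t\le T$ at which $\mathcal G_t$ fails, or $T$ if there is none. By \eqref{eq:signal}, $\E_\PP V_{t_\star}\le3mT\kappa^{1-q}$. Under $\PP$, the return $R_t$ has conditional mean $\lambda\rho_t$. Hence $1/M_t$ is a martingale of mean one, and
\[
\E_\PP[\log(1+\lambda R_t\rho_t)\mid\mathcal F_{t-1}]\le\lambda^2\rho_t^2\le v_t .
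\]
The function $\psi(x)=\log x+1/x-1$ is nonnegative and exceeds $1/6$ for $x>2$. Optional stopping gives $\E_\PP\psi(M_{t_\star})=\E_\PP\log M_{t_\star}\le\E_\PP V_{t_\star}$. By Markov's inequality,
\[
\PP(\mathcal G_T^c)\le\PP(V_{t_\star}>1)+\PP(M_{t_\star}>2)\le7\,\E_\PP V_{t_\star}\le21mT\kappa^{1-q}.
\]

\emph{Step 4: the output is poor.} The best joint policy in the classes has value at least $\lambda\prod_j\eta_j\ge2\eps$. The output has value $\lambda\rho_{T+1}$. Success therefore implies $\rho_{T+1}\ge\eps$, and hence $v_{T+1}\ge\eps^2$. By Step 3 and \eqref{eq:signal}, the probability of success is at most
\[
21m\,(T+\eps^{-2})\,\kappa^{1-q}.
\]
This bound survives averaging over the seeds. An algorithm that succeeds with probability $2/3$ in each environment \eqref{eq:hard} also does so on average over them. The lemma follows.
\end{proof}

\subsection{Proof for Theorems~\ref{thm:main}--\ref{thm:pair}}

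\textbf{Lower bounds.} Lemmas~\ref{lem:prior} and~\ref{lem:lower} show that, for $|U|\ge2$ and $\eta_j\in(0,1]$,
\begin{equation}\label{eq:lower}
\eps\le\frac q{4|U|}\prod_{j\in U}\eta_j
\quad\Longrightarrow\quad
T^\times(\eps)\ge c\Big(\min_{i\in U}\prod_{j\in U\setminus\{i\}}D_j(\eta_j)\Big)^{1-q}-\eps^{-2},
\end{equation}
where $c\le1$ does not depend on $q$. Each claimed lower bound is trivial when the quantity $\Delta$, $\Gamma$ or $\Xi$ in it equals one. In particular, we may assume that its argument is below one.

For Theorem~\ref{thm:main}, take $q=1/2$ and $\eta_j=4\sqrt\eps$, and let $U$ consist of the two agents with the largest dimensions. For Theorem~\ref{thm:product}, take $U=[n]$ and $\eta_j=(4n\eps/q)^{1/n}$. For Theorem~\ref{thm:pair}, let $D=\Xi(16\eps)-1\ge1$. Some pair $i\ne j$ has $w_i(D)w_j(D)>16\eps$. Choose positive $\eta_i<w_i(D)$ and $\eta_j<w_j(D)$ with product at least $16\eps$. Both $D_i(\eta_i)$ and $D_j(\eta_j)$ are then at least $\Xi(16\eps)$, and \eqref{eq:lower} applies with $q=1/2$.

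\textbf{Probes.} In each upper bound, some agents first run Lemma~\ref{lem:features} on episodes of uniform play, with parameters $(d_j,\gamma_j)$ in place of $(D,\gamma)$. These parameters depend only on the problem and $\eps$. For such an agent, write
\[
F_j=\hat F_{\pi_j^*}=\theta_j\cdot\phi_j,\qquad e_j=\|f_j-F_j\|_{\mu_j}.
\]
Then $\E e_j\le w_j(d_j)+\gamma_j$, $\|F_j\|_\infty\le\sqrt{d_j}$ and $\|F_j\|_{\mu_j}\le1+e_j$.

The agent pads $\phi_j$ with one coordinate so that all feature vectors have unit length. Its probe is $g_j(x)=\operatorname{sign}(\xi_j\cdot\phi_j(x))$, where $\xi_j$ is a private standard Gaussian vector. This requires no knowledge of $\pi^*$. An agent without a model uses the zero probe.

Condition on the learned models. For the analysis, put $\alpha_j=(\xi_j\cdot\theta_j)/\E|\zeta|$, where $\zeta$ is a standard normal variable. Splitting $\theta_j$ along $\phi_j(x)$ and its orthogonal complement gives $\E[\alpha_jg_j(x)]=F_j(x)$. Also $\E\alpha_j^2\le2d_j$. Let $S\subseteq U$ consist of agents with models, and let $h_{U\setminus S}$ be fixed functions. Multilinearity, independence and the Cauchy--Schwarz inequality give
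\begin{equation}\label{eq:probe}
\Phi_U(F_S,h_{U\setminus S})^2
=\Big(\E\Big[\Phi_U(g_S,h_{U\setminus S})\prod_{j\in S}\alpha_j\Big]\Big)^2
\le\E\,\Phi_U(g_S,h_{U\setminus S})^2\cdot\prod_{j\in S}2d_j .
\end{equation}

We also have $\|\bar g\|_\infty\le\|g\|_\infty$ and, because actions are uniform under $\mu_j$, $\E_0|\bar g(\tau_j)|\le\|g\|_{\mu_j}$. Thus, for arbitrary functions $h_j$ and any $k\in U$,
\begin{align}
|\Phi_U(h_U)|&\le\|h_k\|_{\mu_k}\prod_{j\in U\setminus\{k\}}\|h_j\|_\infty&&\text{in every Dec-POMDP},\label{eq:coupled}\\
|\Phi_U(h_U)|&\le\prod_{j\in U}\|h_j\|_{\mu_j}&&\text{in decoupled ones}.\label{eq:decoupled}
\end{align}

In each case below, the hypothesis of Lemma~\ref{lem:alg} holds with probability at least $0.9$ over the models, for a budget with $\log B=O(b+\log(1/\eps))$. Learning the models costs $O(bB)$ episodes. The whole algorithm then succeeds with probability at least $0.8$ and uses $O(K\eps^2B)$ episodes.

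\begin{proof}[Upper bound in Theorem~\ref{thm:main}]
For $k=1,\dots,n-1$, let $\eta_k=c\eps/\sqrt{B_{k-1}}$. Choose an agent $j_k$, not chosen before, with $D_{j_k}(\eta_k)\le\Delta(\eta_k)$. This is possible because at least two agents remain and at most one violates the inequality. Give it the parameters $d_{j_k}=\Delta(\eta_k)$ and $\gamma_{j_k}=\eta_k$. Its model costs $O(bB_k/\eps^2)$ episodes, and $\E e_{j_k}\le2\eta_k$. The last agent $j_n$ learns no model.

For nonempty $U$, let $i=j_n$ if $j_n\in U$, and let $i$ be any member of $U$ otherwise. Replace $f_j$ by $F_j$ for $j\in U\setminus\{i\}$, in the order $j_1,j_2,\dots$. When $j_k$ is replaced, the product of the supremum norms of the other arguments is at most $G^n\sqrt{B_{k-1}}$. By \eqref{eq:coupled},
\[
|\Phi_U(f_U)-\Phi_U(f_i,F_{U\setminus\{i\}})|\le G^n\sum_{k=1}^{n-1}\sqrt{B_{k-1}}\,e_{j_k}.
\]
The right side does not depend on $U$ and has mean at most $2nG^nc\eps$. For small $c$, it is at most $\eps_0/2$ with probability $0.9$. On that event, $|\Phi_U(f_U)|\ge\eps_0$ implies $|\Phi_U(f_i/G,F_{U\setminus\{i\}})|\ge\eps_0/(2G)$. By \eqref{eq:probe}, $U$ is $B$-audible for $B=CB_{n-1}/\eps^2$.

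For the equivalence, a polynomial bound on $\Delta$ gives one on $B_{n-1}$, because the recursion has a fixed number of steps. Conversely, the lower bound at $\eps=\eta^2/16$ turns a polynomial bound on $T$ into one on $\Delta$.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:product}]
Let $\eta=c\eps$, and let $i^*$ maximize $D_i(\eta)$. Each $j\ne i^*$ uses $d_j=D_j(\eta)$ and $\gamma_j=\eta$. For small $c$, with probability $0.9$,
\[
\sum_{j\ne i^*}e_j\le20n\eta\le2^{-n-1}\eps_0 .
\]
On this event, $\|F_j\|_{\mu_j}\le2$. For nonempty $U$, take $i=i^*$ if $i^*\in U$, and any $i\in U$ otherwise. Replacing one function at a time and using \eqref{eq:decoupled} gives
\[
|\Phi_U(f_U)-\Phi_U(f_i,F_{U\setminus\{i\}})|\le2^n\sum_{j\ne i^*}e_j\le\eps_0/2 .
\]
By \eqref{eq:probe}, the hypothesis of Lemma~\ref{lem:alg} holds with $B=C\Gamma(\eta)/\eps^2$. For $n=2$ we have $\Gamma=\Delta$, so the bound on $T(\eps)$ follows from Theorem~\ref{thm:main}.
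\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:pair}]
Every agent uses $d_j=\Xi(c\eps)$ and $\gamma_j=c\eps\le1$. The errors $e_j$ are independent because the environment is decoupled. They satisfy $\E e_j\le2$ and, for $i\ne j$, $\E e_i\,\E e_j\le4c\eps$. Expanding $f_j=F_j+(f_j-F_j)$ gives
\[
\Phi_U(f_U)=\sum_{i\in U}\Phi_U(f_i,F_{U\setminus\{i\}})-(|U|-1)\Phi_U(F_U)
+\sum_{S\subseteq U,\ |S|\ge2}\Phi_U\big((f-F)_S,F_{U\setminus S}\big).
\]
By \eqref{eq:decoupled}, for every $U$ the last sum is bounded in absolute value by
\[
\sum_{S\subseteq[n],\ |S|\ge2}\ \prod_{j\in S}e_j\prod_{j\notin S}(1+e_j).
\]
This has mean at most $6^n\cdot4c\eps$. For small $c$, it is at most $\eps_0/2$ with probability $0.9$. On that event, if $|\Phi_U(f_U)|\ge\eps_0$, then $\Phi_U(F_U)$ or one of the terms $\Phi_U(f_i,F_{U\setminus\{i\}})$ has absolute value at least $\eps_0/(4n)$. By \eqref{eq:probe}, $U$ is $B$-audible for $B=C\,\Xi(c\eps)^n/\eps^2$.
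\end{proof}

\subsection{Proof for Corollaries~\ref{cor:linear} and~\ref{cor:neural}}

For a policy $\sigma$, let $m_\sigma(y)\in[-1,1]$ be its mean action, so that $f_\sigma(y,a)=1+a\,m_\sigma(y)$. For $u_S(y,a)=a\chi_S(y)$, the pairing $\ip{u_S}{f_\sigma}_\mu$ is the Fourier coefficient $\widehat m_\sigma(S)$. If $S$ is uniform on a family $\mathcal S$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\E\ip{u_S}{f_\sigma}_\mu^2\le1/|\mathcal S|.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
For odd $k$, the top Fourier coefficient of majority on $k$ variables has absolute value $2^{1-k}\binom{k-1}{(k-1)/2}\ge(2k)^{-1/2}$ \citep[Section~5.3]{odonnell2014}. Take $S$ uniform among sets of size $k$, and multiply $u_S$ by the sign of this coefficient. By \eqref{eq:parseval}, this is a $((2k)^{-1/2},1/\binom dk)$-hard prior. Lemma~\ref{lem:lower} with $m=2$ and $q=1/2$ gives the lower bound.

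For the upper bound we use the following theorem of \citet{peres2004}. Let $h$ be a halfspace, let $y$ be uniform, and obtain $y'$ by flipping each coordinate independently with probability $\delta\le1/2$. Then $\Pr(h(y)\ne h(y'))\le C_0\sqrt\delta$ for an absolute constant $C_0\ge1$.

The function $h_\delta(y)=\E[h(y')\mid y]$ is therefore within $2C_0\sqrt\delta$ of $h$ in $L^1$. Its Fourier coefficients are $(1-2\delta)^{|S|}\widehat h(S)$, so truncating it at degree $k$ adds an error of at most $e^{-2\delta k}$. For $\eta\in(0,1]$, take $\delta=(\eta/(4C_0))^2$ and $k=\lceil\log(2/\eta)/(2\delta)\rceil$. The total error is at most $\eta$. The truncation involves $M\le(d+1)^k$ characters, and its coefficient vector has norm at most one. The features
\[
\phi(y,a)=\frac{\big(1,(a\chi_S(y))_{|S|\le k}\big)}{\sqrt{M+1}}
\]
thus show that $w_i(2M+2)\le\eta$. Setting $\eta=\sqrt{c\eps}$ gives $\Xi(c\eps)\le d^{\,O(\eps^{-1}\log(2/\eps))}$. Theorem~\ref{thm:pair} and $b=O(d^2)$ finish the proof.
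\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:neural}]
Take $S$ uniform among all subsets of $[d]$. By \eqref{eq:parseval}, $u_S$ is a $(1,2^{-d})$-hard prior. Lemma~\ref{lem:lower} with $U=[n]$ gives the lower bound. In these environments no joint policy has value above $\lambda$, and the matching parity policies attain it. The upper bound follows from Theorem~\ref{thm:main}, since $D_i(\eta)\le G^2|X_i|=2^{d+3}$ for every $\eta$.
\end{proof}

\end{document}
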